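\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Pcal}{\mathcal{P}_N}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Asymptotic Normality for Treatment Effect
Estimation with Observational Network Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Units that interact in a network produce dependent data, which the usual
limit theory for treatment effect estimators does not cover. Emmenegger,
Spohn, Elmer, and B\"uhlmann showed that a cross-fitted augmented inverse
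probability weighting (AIPW) estimator of the expected average treatment
effect (EATE) is nevertheless asymptotically Gaussian at the parametric rate,
uniformly over the law of the data, if the dependency graph on the $N$ units
has maximal degree $o(N^{1/4})$. We give a short and self-contained proof.
One algebraic identity controls the effect of the machine learning errors, and
one differentiation of a characteristic function gives the Gaussian limit.
The proof quotes no central limit theorem and needs neither solutions of
Stein's equation nor cumulants. It also yields a finite-sample bound, replaces
the maximal degree by a root mean square, and removes a rate condition on the
propensity score.
\end{abstract}

\section{Introduction}

Standard confidence intervals for treatment effects rest on a central limit
theorem for independent units. Spillover effects remove this justification.
If a student attends a tutoring program, for instance, her classmates may
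learn from her, and their grades then share a source of randomness. When only
one network is observed, there are no independent replicates to fall back on.

A natural target in this situation is the expected average treatment effect
(EATE) of \citet{Savje2021}. For units $j=1,\ldots,N$ with binary treatments
$W_j$ and outcomes $Y_j$, it is
\[
\theta_N^0=\frac1N\sum_{j=1}^N
\E\big[Y_j^{\mathrm{do}(W_j=1)}-Y_j^{\mathrm{do}(W_j=0)}\big].
\]
In the $j$th term, only the treatment of unit $j$ is set, and the other
treatments keep their observational law.

\citet{Emmenegger2025} estimate the EATE by augmented inverse probability
weighting (AIPW) \citep{Robins1994}. They learn the nuisance functions with
arbitrary algorithms and adapt cross-fitting \citep{Chernozhukov2018} to the
network. Their main result, Theorem~2.5 in the arXiv version, says that the
estimator is asymptotically Gaussian at the $\sqrt N$-rate, even though the
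number of units on which a unit depends may grow with $N$. The present paper
gives a simpler proof of that theorem.

\subsection{Our Contribution and Comparison to Literature}

The proof of \citet{Emmenegger2025} uses eight lemmas and two imported
results. It computes two Gateaux derivatives of the score, combines them in a
Taylor expansion, and removes a conditioning with
\citet[Lemma~6.1]{Chernozhukov2018}. The Gaussian limit is taken from
\citet[Theorem~3.6]{Ross2011}. The proof of that result in turn needs
derivative bounds for the solution of the equation of \citet{Stein1972}, and a
bound on the variance of a double sum over the dependency graph.

We know of no other proof of the theorem, but both halves have counterparts in
the literature. For independent units, it is well known that the bias of AIPW
is an exact product of errors and that sample splitting reduces the rest to a
variance calculation; see the review by \citet{Kennedy2022}. For dependent
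units, \citet{Balkus2026} study the cross-fitting remainder and take a central
limit theorem as an assumption. \citet{LiLiu2026} obtain the Gaussian limit of
a longitudinal network AIPW estimator from the criterion of
\citet{Janson1988}, which rests on bounds for cumulants of all high orders.

Our treatment of the Gaussian limit combines two classical ideas. Deriving a
differential equation for the characteristic function is due to
\citet{Tikhomirov1980}; \citet{Bolthausen1982} has a related argument that
bounds the variance of a double sum. Deleting the neighborhood of a unit and
then that of a pair goes back to \citet{Barbour1989}, and a close version of
our pair expansion, applied to a solution of Stein's equation, appears in
\citet[Lemma~6]{Janisch2026}. Nearest to our Lemma~\ref{lem:gauss} are
\citet{Eichelsbacher2021}, who combine the two ideas following
\citet{Rollin2017}. They seek rates in Kolmogorov distance and therefore need a
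finer analysis of the remainder. We claim none of these ideas as new. Our point
is that their most elementary forms suffice for the whole theorem.

Our contribution is as follows. First, a single identity for the score
replaces the separate lemmas on identification, orthogonality, second
derivatives, and Taylor expansion. Second, we prove the Gaussian limit instead
of quoting it, and the only analytic estimate involved is
$|e^{\ii x}-e^{\ii y}|\le|x-y|$. There is no second-order expansion and no
variance of a double sum. Third, the two parts add up to one finite-sample
inequality, from which L\'evy's continuity theorem gives the result together
with its uniformity. Fourth, with no extra steps, the argument works under
weaker conditions on the degrees and on the propensity score estimator.

\textit{Outline of the Paper.} Section~\ref{sec:framework} recalls the model and
the estimator and states the theorem, and Section~\ref{sec:conclusion}
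concludes. Appendix~\ref{app:assumptions} lists the regularity conditions.
The complete proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:graph},
which the proof does not use, comments on the definition of the dependency
graph.

\section{Framework and the Network AIPW Estimator}\label{sec:framework}

\subsection{Model Formulation}

The units $j\in[N]=\{1,\ldots,N\}$ are the nodes of a known network $G$. Unit
$j$ has covariates $C_j$, a treatment $W_j\in\{0,1\}$, an outcome $Y_j$, and
spillover features $Z_j$ and $X_j$. We write $S_j=(C_j,Z_j,W_j,X_j,Y_j)$. The
data follow the structural equation model of \citet{Emmenegger2025},
\begin{equation}\label{eq:sem}
\begin{aligned}
C_j&\leftarrow\eps_{C_j},\\
Z_j&\leftarrow f_z(C_{-j},G),\\
W_j&\leftarrow h^0(C_j,Z_j)+\eps_{W_j},\\
X_j&\leftarrow f_x(W_{-j},C_{-j},G),\\
Y_j&\leftarrow W_j\,g_1^0(C_j,X_j)+(1-W_j)\,g_0^0(C_j,X_j)+\eps_{Y_j},
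\end{aligned}
\end{equation}
where the index $-j$ collects all units other than $j$. The feature maps $f_z$
and $f_x$ are known, and $\eta^0=(g_1^0,g_0^0,h^0)$ is unknown. Each $C_j$,
$W_j$, and $Y_j$ is drawn from its inputs with its own independent source of
randomness, and $\eps_{W_j}$ and $\eps_{Y_j}$ are centered given the inputs of
their equations. Thus, the treatments are independent
$\mathrm{Bernoulli}(h^0(C_j,Z_j))$ variables given all covariates, and
$\eps_{Y_j}$ is centered given all covariates and treatments. Since
$(C_j,Z_j,X_j)$ is a function of the covariates and $W_{-j}$, the tower
property gives
\begin{equation}\label{eq:centered}
\E[W_j\mid C_j,Z_j,X_j]=h^0(C_j,Z_j),\qquad
\E[\eps_{Y_j}\mid C_j,Z_j,X_j,W_j]=0 .
\end{equation}

\subsection{Treatment Effect and Identification}

In formulas concerning unit $j$, we omit the arguments $(C_j,X_j)$ of outcome
functions and $(C_j,Z_j)$ of propensity functions. In the
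model~\eqref{eq:sem}, the EATE is then
$\theta_N^0=N^{-1}\sum_{j}\E[g_1^0-g_0^0]$. The AIPW score of a nuisance triple
$\eta=(g_1,g_0,h)$ is
\begin{equation}\label{eq:score}
\varphi(S_j,\eta)=g_1-g_0+\frac{W_j}{h}(Y_j-g_1)-\frac{1-W_j}{1-h}(Y_j-g_0).
\end{equation}
The next lemma, proved in Appendix~\ref{app:proof}, contains all that we need
to know about it.

\begin{lemma}[Score identity]\label{lem:score}
Suppose that Assumption~\ref{ass:regular} in Appendix~\ref{app:assumptions}
holds. Let $g_1$ and $g_0$ be integrable, let $h$ be bounded away from $0$ and
$1$, and put
\[
a_j(h)=\frac{W_j}{h}-\frac{1-W_j}{1-h},\qquad
q_j(\eta)=\frac{g_1-g_1^0}{h}+\frac{g_0-g_0^0}{1-h}.
\]
Then
\begin{align}
\varphi(S_j,\eta)&=g_1^0-g_0^0+a_j(h)\,\eps_{Y_j}+(h-W_j)\,q_j(\eta),
\label{eq:identity}\\
\E[\varphi(S_j,\eta)]&=\E[g_1^0-g_0^0]+\E[(h-h^0)\,q_j(\eta)].
\label{eq:mean}
\end{align}
In particular, $\theta_N^0=N^{-1}\sum_j\E[\varphi(S_j,\eta^0)]$.
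\end{lemma}

\subsection{Dependency Graph}

\begin{defn}[Dependency graph]\label{def:graph}
An undirected graph $G_D$ on $[N]$ is a dependency graph if $(S_j)_{j\in J}$
and $(S_j)_{j\in J'}$ are independent whenever $J$ and $J'$ are disjoint and no
edge joins them.
\end{defn}

One obtains such a graph by joining two units whenever their data depend,
through~\eqref{eq:sem}, on a common source of randomness: unconnected sets are
then functions of disjoint families of independent variables.
\citet{Emmenegger2025} use their graph through this same property, both for
cross-fitting and for the Gaussian limit. Appendix~\ref{app:graph} shows that
their theorem requires it.

Let $\dmax$ be the maximal degree of $G_D$, let $A_j$ consist of $j$ and its
neighbors in $G_D$, and put
\[
D=\Big(\frac1N\sum_{j=1}^N|A_j|^2\Big)^{1/2},
\qquad\text{so that}\qquad
\frac1N\sum_{j=1}^N|A_j|\le D\le\dmax+1 .
\]

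\subsection{Estimation Procedure and Asymptotics}

Fix $K\ge2$. Independently of the data, split $[N]$ into folds
$I_1,\ldots,I_K$ whose sizes are equal up to rounding. The training set of
fold $k$ consists of the units outside $\bigcup_{j\in I_k}A_j$. An arbitrary
learning algorithm turns their data into an estimate $\hat\eta_k$ of $\eta^0$.
The estimator of the EATE is
\[
\hat\theta=\frac1K\sum_{k=1}^K\frac1{|I_k|}\sum_{j\in I_k}
\varphi(S_j,\hat\eta_k).
\]
Let $\Pcal$ be a set of laws of the $N$ units, and write
$\sigma_N^2=\Var\big(N^{-1/2}\sum_j\varphi(S_j,\eta^0)\big)$. The two main
assumptions of \citet{Emmenegger2025} are the following.

\begin{assumption}\label{ass:degree}
We have $\dmax=o(N^{1/4})$.
\end{assumption}

\begin{assumption}\label{ass:variance}
There are constants $0<L\le U<\infty$ and numbers
$\sigma_\infty^2=\sigma_\infty^2(P)\in[L,U]$ such that
$\sigma_N^2-\sigma_\infty^2\to0$ along every sequence of laws $P_N\in\Pcal$.
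\end{assumption}

Appendix~\ref{app:assumptions} adds boundedness, overlap, and rates for the
learners. The rates involve an exponent $\kappa$ and sequences
$\delta_N,\Delta_N\to0$.

\begin{theorem}[Asymptotic distribution of $\hat\theta$]\label{thm:main}
Under Assumptions~\ref{ass:degree}--\ref{ass:ml}, we have
\begin{equation}\label{eq:limit}
\sup_{P\in\Pcal}\ \sup_{x\in\mathbb R}\,
\Big|P\big(\sqrt N\sigma_\infty^{-1}(\hat\theta-\theta_N^0)\le x\big)
-\Phi(x)\Big|\to0\qquad(N\to\infty),
\end{equation}
where $\Phi$ is the standard Gaussian distribution function. Moreover, with
$\gamma_N=(\delta_N^2+\delta_NDN^{-2\kappa})^{1/2}$, we have for all $N\ge K$,
$P\in\Pcal$, and $t\in\mathbb R$ that
\begin{equation}\label{eq:finite}
\Big|\E\big[e^{\ii t\sqrt N(\hat\theta-\theta_N^0)}\big]
-e^{-\sigma_N^2t^2/2}\Big|
\lesssim|t|^3\frac{D^2}{\sqrt N}+|t|\gamma_N+\Delta_N .
\end{equation}
\end{theorem}

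Statement~\eqref{eq:limit} is the theorem of \citet{Emmenegger2025}, including
its uniformity. The proof of~\eqref{eq:finite} uses no condition on $\dmax$.
Hence~\eqref{eq:limit} remains true if $D$ replaces $\dmax$ in
Assumptions~\ref{ass:degree} and~\ref{ass:ml}. For example, $D=o(N^{1/4})$
allows a bounded number of units of degree $o(N^{3/4})$ if the other degrees
are bounded.

\section{Conclusion}\label{sec:conclusion}

The asymptotic normality of the network AIPW estimator follows from one
identity and one differential inequality. The causal model enters only through
the conditional means in~\eqref{eq:centered}, and the size of the dependency
graph only through the number $D$. We have not revisited variance estimation.
Nor do we claim that the exponent $1/4$ is optimal: for bounded summands, the
cumulant criterion of \citet{Janson1988} tolerates larger maximal degrees.

\begin{thebibliography}{99}

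\bibitem[Balkus et~al.(2026)]{Balkus2026}
S.~V. Balkus, H.~Laith, and N.~S. Hejazi.
On the use of cross-fitting in causal machine learning with correlated units.
arXiv:2601.10899, 2026.

\bibitem[Barbour et~al.(1989)]{Barbour1989}
A.~D. Barbour, M.~Karo\'nski, and A.~Ruci\'nski.
A central limit theorem for decomposable random variables with applications to
random graphs. \emph{J. Combin. Theory Ser. B}, 47:125--145, 1989.

\bibitem[Bolthausen(1982)]{Bolthausen1982}
E.~Bolthausen.
On the central limit theorem for stationary mixing random fields.
\emph{Ann. Probab.}, 10:1047--1050, 1982.

\bibitem[Chernozhukov et~al.(2018)]{Chernozhukov2018}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and
J.~Robins. Double/debiased machine learning for treatment and structural
parameters. \emph{Econom. J.}, 21:C1--C68, 2018.

\bibitem[Eichelsbacher and Redno{\ss}(2021)]{Eichelsbacher2021}
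P.~Eichelsbacher and B.~Redno{\ss}.
Kolmogorov bounds for decomposable random variables and subgraph counting by
the Stein--Tikhomirov method. arXiv:2107.03775, 2021.

\bibitem[Emmenegger et~al.(2025)]{Emmenegger2025}
C.~Emmenegger, M.-L. Spohn, T.~Elmer, and P.~B\"uhlmann.
Treatment effect estimation with observational network data using machine
learning. \emph{J. Causal Inference}, 2025. doi:10.1515/jci-2023-0082;
arXiv:2206.14591.

\bibitem[Janisch(2026)]{Janisch2026}
M.~Janisch.
A truncated-moment Berry--Esseen bound for dependency graphs.
arXiv:2611.36519, 2026.

\bibitem[Janson(1988)]{Janson1988}
S.~Janson.
Normal convergence by higher semiinvariants with applications to sums of
dependent random variables and random graphs.
\emph{Ann. Probab.}, 16:305--312, 1988.

\bibitem[Kennedy(2022)]{Kennedy2022}
E.~H. Kennedy.
Semiparametric doubly robust targeted double machine learning: a review.
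arXiv:2203.06469, 2022.

\bibitem[Li and Liu(2026)]{LiLiu2026}
L.~Li and W.~Liu.
Localized doubly robust estimation and inference for longitudinal causal
effects under network interference. arXiv:2612.07015, 2026.

\bibitem[Robins et~al.(1994)]{Robins1994}
J.~M. Robins, A.~Rotnitzky, and L.~P. Zhao.
Estimation of regression coefficients when some regressors are not always
observed. \emph{J. Amer. Statist. Assoc.}, 89:846--866, 1994.

\bibitem[R\"ollin(2017)]{Rollin2017}
A.~R\"ollin.
Kolmogorov bounds for the normal approximation of the number of triangles in
the Erd\H{o}s--R\'enyi random graph. arXiv:1704.00410, 2017.

\bibitem[Ross(2011)]{Ross2011}
N.~Ross. Fundamentals of Stein's method.
\emph{Probab. Surv.}, 8:210--293, 2011.

\bibitem[S\"avje et~al.(2021)]{Savje2021}
F.~S\"avje, P.~M. Aronow, and M.~G. Hudgens.
Average treatment effects in the presence of unknown interference.
\emph{Ann. Statist.}, 49:673--701, 2021.

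\bibitem[Stein(1972)]{Stein1972}
C.~Stein.
A bound for the error in the normal approximation to the distribution of a sum
of dependent random variables. In \emph{Proc. Sixth Berkeley Symp. Math.
Statist. Probab.}, volume~II, pages 583--602, 1972.

\bibitem[Tikhomirov(1980)]{Tikhomirov1980}
A.~N. Tikhomirov.
On the convergence rate in the central limit theorem for weakly dependent
random variables. \emph{Theory Probab. Appl.}, 25:790--809, 1980.

\end{thebibliography}

\appendix

\section{Assumptions and Additional Definitions}\label{app:assumptions}

Fix constants $0<c\le1/2$ and $M<\infty$, a convergence rate $\kappa\ge0$, and
nonnegative sequences $\delta_N,\Delta_N\to0$. The symbol $\lesssim$ hides a
factor that depends only on $c$, $M$, and $K$, and $\|\cdot\|$ is the
$L^2(P)$-norm. The following conditions are required for all $N\ge K$,
$P\in\Pcal$, and $j\in[N]$.

\begin{assumption}\label{ass:regular}
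The model~\eqref{eq:sem} holds with dependency graph $G_D$. Almost surely,
$|Y_j|+|g_1^0|+|g_0^0|\le M$ and $c\le h^0\le1-c$.
\end{assumption}

The errors of a nuisance triple $\eta$ at unit $j$ are
\[
\alpha_j=\|(h-h^0)(C_j,Z_j)\|,\qquad
\beta_j=\|(g_1-g_1^0)(C_j,X_j)\|+\|(g_0-g_0^0)(C_j,X_j)\| .
\]

\begin{assumption}\label{ass:ml}
There is a nonrandom set $\Tcal$, which may depend on $N$ and $P$, such that
$P(\hat\eta_k\in\Tcal)\ge1-\Delta_N$ for each $k$. Every $\eta\in\Tcal$
satisfies $c\le h\le1-c$ almost surely and
\[
\alpha_j\beta_j\le\delta_NN^{-1/2},\qquad
\alpha_j+\beta_j\le M\sqrt{\delta_N}\,N^{-\kappa}.
\]
In addition, $\dmax N^{-2\kappa}\le M$.
\end{assumption}

These conditions are contained in those of \citet{Emmenegger2025}. They also
assume moment bounds on the covariates and features, uniform boundedness of
$\Tcal$, and the stronger product condition
$\alpha_j(\alpha_j+\beta_j)\le\delta_NN^{-1/2}$, which forces the propensity
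error to be $o(N^{-1/4})$. We need none of the three.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
On the event $\{W_j=w\}$, we have $Y_j-g_w=\eps_{Y_j}-(g_w-g_w^0)$. Inserting
this into~\eqref{eq:score} and collecting the multiples of $g_1-g_1^0$ and
$g_0-g_0^0$ gives~\eqref{eq:identity}. Now take expectations. The factors $h$
and $q_j(\eta)$ are functions of $(C_j,Z_j,X_j)$, and $a_j(h)$ is a function of
$(C_j,Z_j,W_j)$. By~\eqref{eq:centered}, the term with $\eps_{Y_j}$ thus has
mean zero, and $W_j$ may be replaced by $h^0$ in the last term. This
is~\eqref{eq:mean}.
\end{proof}

The next lemma supplies the Gaussian limit.

\begin{lemma}[Gaussian approximation]\label{lem:gauss}
For $j\in[N]$, let $\xi_j$ be a centered real function of $S_j$ with
$|\xi_j|\le b$. Put $T=\sum_j\xi_j$, $\sigma^2=\Var(T)$, and
$f(t)=\E[e^{\ii tT}]$. Then, for all $t\in\mathbb R$,
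\[
\big|f(t)-e^{-\sigma^2t^2/2}\big|\le\tfrac43\,|t|^3b^3ND^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $T_j=\sum_{l\in A_j}\xi_l$. Because $\xi_j$ is centered and independent of
$T-T_j$, we have $\sigma^2=\sum_j\sum_{l\in A_j}\E[\xi_j\xi_l]$ and
\begin{equation}\label{eq:derivative}
f'(t)=\ii\sum_j\E\big[\xi_j\big(e^{\ii tT}-e^{\ii t(T-T_j)}\big)\big]
=-t\sum_j\sum_{l\in A_j}\int_0^1
\E\big[\xi_j\xi_l\,e^{\ii t(T-uT_j)}\big]\,du .
\end{equation}
Fix $j$, $l$, and $u$. The sum $V=\sum_{m\notin A_j\cup A_l}\xi_m$ is
independent of $(\xi_j,\xi_l)$, so
\[
\E\big[\xi_j\xi_l\,e^{\ii t(T-uT_j)}\big]-\E[\xi_j\xi_l]\,f(t)
=\E\big[\xi_j\xi_l\big(e^{\ii t(T-uT_j)}-e^{\ii tV}\big)\big]
+\E[\xi_j\xi_l]\,\E\big[e^{\ii tV}-e^{\ii tT}\big].
\]
Both $T-uT_j-V$ and $T-V$ are combinations of the $\xi_m$ with
$m\in A_j\cup A_l$, with coefficients in $[0,1]$. Since
$|e^{\ii x}-e^{\ii y}|\le|x-y|$, the right-hand side has modulus at most
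$2|t|b^3(|A_j|+|A_l|)$. The graph is undirected, so
$\sum_j\sum_{l\in A_j}(|A_j|+|A_l|)=2ND^2$, and~\eqref{eq:derivative} yields
\[
|f'(t)+\sigma^2tf(t)|\le4t^2b^3ND^2 .
\]
Integrating the derivative of $e^{\sigma^2s^2/2}f(s)$ from $0$ to $t$ gives
\[
f(t)-e^{-\sigma^2t^2/2}
=\int_0^te^{-\sigma^2(t^2-s^2)/2}\big(f'(s)+\sigma^2sf(s)\big)\,ds .
\]
The exponential factor is at most $1$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As in \citet{Emmenegger2025}, let the folds have equal size; rounding is
treated after the proof. Put
$r_j(\eta)=\varphi(S_j,\eta)-\varphi(S_j,\eta^0)$. By Lemma~\ref{lem:score},
\begin{equation}\label{eq:split}
\sqrt N(\hat\theta-\theta_N^0)=T+\sum_{k=1}^KR_k(\hat\eta_k),
\end{equation}
where
\[
T=\frac1{\sqrt N}\sum_{j=1}^N
\big(\varphi(S_j,\eta^0)-\E[\varphi(S_j,\eta^0)]\big),\qquad
R_k(\eta)=\frac1{\sqrt N}\sum_{j\in I_k}r_j(\eta).
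\]

\emph{The leading term.} Assumption~\ref{ass:regular} gives
$|\eps_{Y_j}|\le M$, so $|\varphi(S_j,\eta^0)|\le2M/c$ by~\eqref{eq:identity}.
Lemma~\ref{lem:gauss} with $b=4M/(c\sqrt N)$ shows that
\begin{equation}\label{eq:leading}
\big|\E[e^{\ii tT}]-e^{-\sigma_N^2t^2/2}\big|\lesssim|t|^3D^2/\sqrt N .
\end{equation}

\emph{The remainders.} Fix the folds and some $\eta\in\Tcal$. By
Lemma~\ref{lem:score},
\[
r_j(\eta)=\big(a_j(h)-a_j(h^0)\big)\eps_{Y_j}+(h-W_j)q_j(\eta),\qquad
\E[r_j(\eta)]=\E[(h-h^0)q_j(\eta)].
\]
As $h$ and $h^0$ lie in $[c,1-c]$, we have
$\|a_j(h)-a_j(h^0)\|\le\alpha_j/c^2$ and $\|q_j(\eta)\|\le\beta_j/c$. Hence
$\|r_j(\eta)\|\lesssim\alpha_j+\beta_j$ and, by the Cauchy--Schwarz inequality,
$|\E[r_j(\eta)]|\le\alpha_j\beta_j/c$. The variables $r_j(\eta)$ and
$r_l(\eta)$ are independent unless $l\in A_j$, which leaves at most $ND$
ordered pairs. Adding the squared mean and the variance, we obtain
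\begin{equation}\label{eq:remainder}
\E[R_k(\eta)^2]\lesssim
N\max_j(\alpha_j\beta_j)^2+D\max_j(\alpha_j+\beta_j)^2\lesssim\gamma_N^2 .
\end{equation}
No edge joins $I_k$ to its training set. Given the folds, $\hat\eta_k$ is
therefore independent of $(S_j)_{j\in I_k}$. So~\eqref{eq:remainder} applies to
$R_k(\hat\eta_k)$, conditionally on the folds and $\hat\eta_k$, on the event
$\{\hat\eta_k\in\Tcal\}$. This event fails with probability at most $\Delta_N$,
and~\eqref{eq:split} gives
\[
\Big|\E\big[e^{\ii t\sqrt N(\hat\theta-\theta_N^0)}\big]-\E[e^{\ii tT}]\Big|
\le\sum_{k=1}^K\E\big[\min\{2,|tR_k(\hat\eta_k)|\}\big]
\lesssim|t|\gamma_N+\Delta_N .
\]
Together with~\eqref{eq:leading}, this proves~\eqref{eq:finite}.

\emph{The limit.} Take any sequence $P_N\in\Pcal$, and
evaluate~\eqref{eq:finite} at $t/\sigma_\infty$. Since $D\le\dmax+1$,
Assumptions~\ref{ass:degree} and~\ref{ass:ml} give $D^2/\sqrt N\to0$ and
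$\gamma_N\to0$. Assumption~\ref{ass:variance} gives $\sigma_\infty^2\ge L$ and
$\sigma_N^2/\sigma_\infty^2\to1$. The characteristic function of
$\sqrt N\sigma_\infty^{-1}(\hat\theta-\theta_N^0)$ thus tends to $e^{-t^2/2}$
for every $t$. By L\'evy's continuity theorem, its distribution function tends
to $\Phi$, and it does so uniformly in $x$ because $\Phi$ is continuous.
Choosing $P_N$ to attain the outer supremum in~\eqref{eq:limit} up to $1/N$
completes the proof.
\end{proof}

If $K$ does not divide $N$, the weights $w_k=N/(K|I_k|)$ satisfy
$|w_k-1|\le1/|I_k|$. In~\eqref{eq:split}, each $R_k$ is then multiplied by
$w_k\le2$, and the term
$N^{-1/2}\sum_k(w_k-1)\sum_{j\in I_k}\varphi(S_j,\eta^0)$ is added. This term
is at most $2KM/(c\sqrt N)$ in absolute value. Hence~\eqref{eq:limit} is
unaffected, and for such $N$ the bound~\eqref{eq:finite} is to be read with
$\gamma_N+N^{-1/2}$ in place of $\gamma_N$.

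\section{On the Definition of the Dependency Graph}\label{app:graph}

\citet{Emmenegger2025} introduce $G_D$ as a graph in which missing edges mean
independence. They also list patterns that produce an edge between two units:
a variable of one enters a feature of the other, or a variable of a third unit
enters both $X$-features or both $Z$-features. This list must not be read as
exhaustive, because the theorem would then be false.

To see this, let $G$ consist of $N/4$ disjoint paths on four units. On each
path, labeled $1,2,3,4$, take
\[
(X_1,X_2,X_3,X_4)=(C_2,C_1,C_4,C_3),\qquad
(Z_1,Z_2,Z_3,Z_4)=(0,C_3,C_2,0).
\]
The listed patterns give only the edges of the path, although $X_1=Z_3$. Let
the covariates be uniform on $[0,1]$, let $h^0=1/2$ and $g_1^0=g_0^0=0$, and
let the $Y_j$ be independent fair signs. Then $\sigma_N^2=4$. Use $K=2$
uniformly random folds of equal size. Let the learner return $h=1/2$, $g_0=0$,
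and, as $g_1(\cdot,x)$, the indicator that $x$ is a $Z$-value of the training
set. Every such triple has $\alpha_j=\beta_j=0$.

The estimated score of unit $j$ is almost surely $(2W_j-1)(2Y_j-v_j)$, where
$v_j$ indicates that $j$ is an end of its path and that the other three units
lie in the other fold. Given the folds, these scores are independent, bounded,
and centered, with variances $4+v_j$. Each end has $v_j=1$ with probability
tending to $1/8$, and the indicators of different paths are asymptotically
uncorrelated. Hence $N^{-1}\sum_jv_j\to1/16$ in probability, and
$\sqrt N(\hat\theta-\theta_N^0)$ converges in distribution to
$\mathcal N(0,4+1/16)$ instead of $\mathcal N(0,4)$. The independence property
in Definition~\ref{def:graph} is therefore part of the hypotheses of the
original theorem.

\end{document}
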